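# A Linear Law of Robustness for Narrow Networks with Trainable Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with one hidden layer and trainable activations can interpolate any number of data points, however small its width. We determine what this costs in terms of the Lipschitz constant. For $M$ random labels on the unit sphere of $\mathbb R^d$ and $N$ neurons, Bubeck, Li, and Nagaraj conjectured the tradeoff $\sqrt{M/N}$ and asked whether data-dependent activations would alter their conclusions. We show that a different law governs the widths that such activations make accessible. For $2\le N\lesssim M/(d\log M)$ and $\log M\le d$, the smallest Lipschitz constant of an interpolant on the unit ball is $\sqrt d\,M/N$, up to logarithmic factors. The lower bound holds for arbitrary continuous activations and arbitrary weights. It rests on a minimum-norm interpolation at the weight vectors, which is insensitive to cancellations between neurons. The upper bound is attained by linear splines.

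## I. Introduction

A learning model is often expected both to fit its training data $(\boldsymbol x_m,y_m)$, $m=1,\dots,M$, and to react mildly to perturbations of its input. The basic architecture in which one can study this tension is

$$
f(\boldsymbol x)=\sum_{n=1}^N\sigma_n(\mathbf w_n^T\boldsymbol x),\qquad \boldsymbol x\in\mathbb R^d. \tag{1}
$$

Classically, each $\sigma_n$ is a shifted and rescaled copy of one fixed function. About $M/d$ neurons then suffice to fit generic data [1].

One may instead learn the functions $\sigma_n$. Unser [2] and Aziznejad, Gupta, Campos, and Unser [3] treat them as unknowns of a variational problem, and the penalty in [3] controls the Lipschitz constant. The central observation is that an activation matters only through finitely many of its values. It can therefore be replaced by a minimum-norm interpolant, which is a linear spline. Such activations have been implemented with B-splines [4] and analyzed under Lipschitz constraints [5], where they are now known to be universal [6]. They also remove every restriction on the width: one neuron interpolates any dataset with distinct inputs. The question is how large the Lipschitz constant must then be.

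Bubeck, Li, and Nagaraj [7] studied the tradeoff for random inputs on the sphere and random labels. They conjectured that a Lipschitz constant of order $\sqrt{M/N}$ is always necessary, and that it is achievable for $M/d\lesssim N\lesssim M$. They excluded smaller widths from the second conjecture on the grounds that the data can then no longer be fitted. In a footnote, they asked whether data-dependent nonlinearities would affect these conclusions.

Up to logarithms, the conjectured lower bound was proved by Bubeck and Sellke for polynomially bounded parameters [8], and by Shmalo for piecewise-linear activations with arbitrary weights [9]. Both bounds deteriorate with the number of spline knots. For general activations, the best result known to us is also in [9]. It grows with $M$ like $M^{2/(N+1)}$ and yields the conjectured bound only for widths up to three.

In this paper, we find the tradeoff for trainable activations below the width $M/(d\log M)$. It is $\sqrt d\,M/N$ up to logarithms, which exceeds $\sqrt{M/N}$ by a factor of at least $d$.

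A heuristic count suggests this rate. The projections $\mathbf w_n^T\boldsymbol x_m$ on a unit vector have spread $1/\sqrt d$, so an $L$-Lipschitz activation has about $L/\sqrt d$ useful degrees of freedom. The count is not a proof, because only the sum (1) is Lipschitz. Its terms can be arbitrarily large and can cancel one another.

Our approach adopts the trainable activations and linear splines of [2], [3] and contributes the following.

- We apply minimum-norm interpolation at the *weight vectors*. This reduces the polynomial degree of a network by a factor of order $\sqrt{d/\log(2N)}$ on most of the sphere, despite cancellations (Theorem 1).
- We deduce the lower bound $c\,(M/N)\sqrt{d/\log(2N)}$ for all continuous activations and all weights (Theorem 2).
- We construct linear-spline interpolants that match this bound up to logarithmic factors (Theorem 3).

Section II fixes the notation. Section III contains the deterministic results, and Section IV applies them to random data. Section V compares the narrow and wide regimes. The proofs are in the Appendix.

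## II. Preliminaries

Let $d\ge3$. We write $\mathbb S$ and $\mathbb B$ for the unit sphere and the closed unit ball of $\mathbb R^d$, $\mu$ for the uniform probability measure on $\mathbb S$, and $\|\cdot\|_2$ for the norm of $L_2(\mu)$. Euclidean and spectral norms are denoted by $\|\cdot\|$. The Euclidean Lipschitz constant of $f$ on a set $\Omega$ is $\mathrm{Lip}_\Omega(f)$. The letters $c,C$ denote positive absolute constants.

The class $\mathcal F_N$ consists of all functions (1) with continuous $\sigma_n:\mathbb R\to\mathbb R$. Biases, output weights, and the lengths of the $\mathbf w_n$ are absorbed in the activations, so we may assume that $\mathbf w_n\in\mathbb S$. The inputs $\boldsymbol x_m$ have law $\mu$, the labels $y_m$ are uniform on $\{-1,1\}$, and all are independent. We say that $f$ *fits the data* if

$$
\frac1M\sum_{m=1}^M\big(y_m-f(\boldsymbol x_m)\big)^2\le\frac12 .
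$$

We use the following standard facts [10]. Let $\nu$ be the law of one coordinate under $\mu$. Its density is proportional to $(1-t^2)^{(d-3)/2}$. Its orthogonal polynomials $P_s$, normalized by $P_s(1)=1$, have the parity of $s$, are bounded by $1$ on $[-1,1]$, and satisfy $P_s'(1)=s(s+d-2)/(d-1)$.

The space $\mathcal H_s$ of spherical harmonics of degree $s$ has dimension $h_s\le(s+1)^{d-1}$ and reproducing kernel $h_sP_s(\boldsymbol x^T\boldsymbol x')$. For $Y\in\mathcal H_s$ and $\mathbf w\in\mathbb S$, the Funk–Hecke formula reads

$$
\int\sigma(\mathbf w^T\boldsymbol x)Y(\boldsymbol x)\,d\mu(\boldsymbol x)=\hat\sigma(s)Y(\mathbf w),\qquad \hat\sigma(s)=\int\sigma P_s\,d\nu. \tag{2}
$$

If $f$ is Lipschitz on $\mathbb S$, with harmonic components $f_s$ and tangential gradient $\nabla_{\mathbb S}f$, then

$$
\sum_s s(s+d-2)\|f_s\|_2^2=\|\nabla_{\mathbb S}f\|_2^2\le\mathrm{Lip}_{\mathbb S}(f)^2. \tag{3}
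$$

The restrictions to $\mathbb S$ of the homogeneous polynomials of degree $s$ form the space $\mathcal P_s=\mathcal H_s\oplus\mathcal H_{s-2}\oplus\cdots$. Its reproducing kernel is $Q_s(\boldsymbol x^T\boldsymbol x')$, where $Q_s$ is the Gegenbauer polynomial of parameter $d/2$. One has $Q_s(1)\le(s+1)^{d-1}$, and $Q_s/Q_s(1)$ is the counterpart of $P_s$ in dimension $d+2$.

Given the weights, we define for $\mathbf a\in\mathbb R^N$ the seminorm

$$
|\mathbf a|_s=\sup_{Y\in\mathcal P_s,\ \|Y\|_2\le1}\Big|\sum_n a_nY(\mathbf w_n)\Big|
=\Big(\sum_{n,n'}a_na_{n'}Q_s(\mathbf w_n^T\mathbf w_{n'})\Big)^{1/2}.
$$

## III. Sums of Neurons at Typical Inputs

For most $\boldsymbol x$, all the projections $\mathbf w_n^T\boldsymbol x$ are of order at most $\sqrt{\log(2N)/d}$. This says little about a linear combination of their powers whose coefficients are unbounded. Proposition 1 gives a stronger property: the powers can be interpolated by a polynomial that is small on the *whole* sphere. It is proved in Appendix B.

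**Proposition 1.** *Let $\mathbf w_1,\dots,\mathbf w_N\in\mathbb S$, let $p\ge1$ be an integer, and put $r=\sqrt{ep/d}$. There is a closed set $\Gamma\subseteq\mathbb S$ with $\mu(\Gamma)\ge1-N^2e^{-p}$ such that, for every $\boldsymbol x\in\Gamma$, some $q_{\boldsymbol x}\in\mathcal P_p$ satisfies*

$$
q_{\boldsymbol x}(\mathbf w_n)=(\mathbf w_n^T\boldsymbol x)^p\quad(n=1,\dots,N),\qquad \sup_{\mathbb S}|q_{\boldsymbol x}|\le r^p.
$$

To use this interpolant, we need to control the coefficients of the activations in the seminorm $|\cdot|_s$. Unlike the individual coefficients, this seminorm is bounded by the function that the network computes. The proof, in Appendix C, uses the ridge polynomials of the ball that underlie [11].

**Proposition 2.** *For every $f\in\mathcal F_N$, every representation (1) of it with $\mathbf w_n\in\mathbb S$, and every $s\ge0$,*

$$
\big|(\hat\sigma_1(s),\dots,\hat\sigma_N(s))\big|_s\le(s+1)^{d+2}\sup_{\mathbb B}|f|.
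$$

Let $P_{s,K}$ denote the sum of the monomials of $P_s$ of degree less than $K$. Theorem 1 shows that, on $\Gamma$, a sum of neurons of degree $s$ behaves like one of degree about $rs$. Its proof is in Appendix D.

**Theorem 1.** *In the setting of Proposition 1, assume that $r\le1$. For every $s\ge0$, every positive integer $K\ge e^2rs$, every $\mathbf a\in\mathbb R^N$, and every $\boldsymbol x\in\Gamma$,*

$$
\Big|\sum_n a_n\,(P_s-P_{s,K})(\mathbf w_n^T\boldsymbol x)\Big|\le2e^{d-K}\,|\mathbf a|_s .
$$

The set $\Gamma$ does not depend on the activations, and the weights need not be separated. We shall take $K\gtrsim d\log M$, so that $e^{-K}$ absorbs all the factors that are exponential in $d$.

## IV. Fitting Random Labels

Our main result is the following lower bound, proved in Appendix E. Both the weights and the activations may depend on the data.

**Theorem 2.** *Let $d,M\ge3$ and $M\ge CNd\log M$. With probability at least $1-e^{-cM}$, every $f\in\mathcal F_N$ that fits the data satisfies*

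$$
\mathrm{Lip}_{\mathbb B}(f)\ \ge\ c\,\frac MN\sqrt{\frac d{\log(2N)}}. \tag{4}
$$

*On the same event, every such $f$ also has the following properties.*

1. *$\mathrm{Lip}_{\mathbb S}(f)\ge cM/N$.*
2. *If $N<d$, or if $\sup_{\mathbb B}|f|\le e^{cM/N}$, then (4) holds with $\mathrm{Lip}_{\mathbb S}(f)$ on the left.*
3. *If $\mathrm{Lip}_{\mathbb B}(f)\le M^2$, then (4) holds with $\|\nabla_{\mathbb S}f\|_2$ on the left.*

In this range of widths, Item 1 gives the square of the bound conjectured in [7], for every continuous activation. Item 3 shows that the sensitivity is also visible in mean square over test inputs.

The closest result is the localized projection bound of [9]. It assumes a sample size comparable to ours, together with $N\lesssim\min(d,\log M)$, and gives for exact interpolants

$$
\mathrm{Lip}_{\mathbb S}(f)\ge\frac{c\sqrt d}{N+1}\Big(\frac{M^2}{(N+1)\,d\log(Md)}\Big)^{1/(N+1)}.
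$$

The networks of [9] have an affine skip connection, which counts as one more neuron here. Item 2 improves that bound at every width. In particular, the exponent of $M$ no longer decays with $N$.

Theorem 3 shows that linear splines attain (4) up to logarithms, even when the Lipschitz constant is measured on all of $\mathbb R^d$. The proof is in Appendix F.

**Theorem 3.** *Let $2\le N\le M$ and $\log M\le d$. With probability at least $1-C/\log M$, there is an $f\in\mathcal F_N$ with linear-spline activations such that $f(\boldsymbol x_m)=y_m$ for all $m$ and*

$$
\mathrm{Lip}_{\mathbb R^d}(f)\le C\sqrt d\,\frac MN\,(\log M)^{7/2}.
$$

*If $N\ge C\log^2M$, the exponent $7/2$ improves to $3/2$ and the probability to $1-C/M$.*

Let $L^*$ be the infimum of $\mathrm{Lip}_{\mathbb B}(f)$ over the interpolants in $\mathcal F_N$. For $\log M\le d$ and $2\le N\le M/(Cd\log M)$, the two theorems give, with probability at least $1-C/\log M$,

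$$
\frac{c}{\sqrt{\log(2N)}}\ \le\ \frac{L^*}{\sqrt d\,M/N}\ \le\ C(\log M)^{7/2}. \tag{5}
$$

The same estimate holds for the global Lipschitz constant.

## V. Narrow Versus Wide Networks

The law (5) does not join the wide regime continuously. For $N$ of order $M\log M/d$, Theorem 1 of [7] provides a ReLU interpolant with polynomially bounded weights and $\mathrm{Lip}_{\mathbb S}(f)=O(d)$. The conjectured optimum there is about $\sqrt d$.

For $N\le M/(Cd\log M)$, on the other hand, Item 2 of Theorem 2 gives

$$
\mathrm{Lip}_{\mathbb S}(f)\ge c\,d^{3/2}\sqrt{\log M}
$$

for every fitting network with $\sup_{\mathbb B}|f|\le e^{cM/N}$. Among such networks, a reduction of the width by a factor of order $\log^2M$ therefore multiplies the optimal Lipschitz constant by at least $c\sqrt d$.

One can also read this in terms of a Lipschitz budget $L$. For budgets between the orders $d$ and $d^{3/2}$, the required width stays at $M/d$ up to logarithms, whether or not the activations are learned. Learning them saves more than logarithmic factors only beyond $d^{3/2}$. From there on, the required width is $\sqrt d\,M/L$ up to logarithms, until it reaches two.

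## VI. Conclusion

We have determined, up to logarithmic factors, the Lipschitz cost of interpolating random labels with a narrow network whose activations are trainable. The cost is linear in the number of samples per neuron, and linear splines achieve it.

Some cases remain outside our results. The lower bound does not cover widths above $M/(Cd\log M)$, and the upper bound does not cover $N=1$. For $N\ge d$, we do not know whether the boundedness condition in Item 2 of Theorem 2 can be removed.

## Appendix

### A. Auxiliary Results

Let $[t]=\max(-1,\min(1,t))$. We use the following known results.

**(T1)** (V. Markov; see [12].) If $\sum_lc_lt^l$ has degree at most $s$ and is bounded by $1$ on $[-1,1]$, then $|c_l|\le s^l/l!\le(es/l)^l$ for $l\ge1$.

**(T2)** (Warren; see [13].) If $T\ge v$, then $T$ real polynomials of degree at most $\Delta$ in $v$ variables realize at most $(8e\Delta T/v)^v$ sign patterns in $\{-,0,+\}^T$. The use of such counts for sums of ridge functions goes back to Maiorov [14].

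**(T3)** If $V$ is a finite-dimensional space of functions, then

$$
\mathbb E\sup_{g\in V}\frac1M\sum_my_m[g(\boldsymbol x_m)]\le C_0\sqrt{\dim V/M}
$$

for an absolute constant $C_0$. This is Dudley's entropy bound for a bounded class of pseudo-dimension at most $\dim V$ [15], [16].

**(T4)** (Bounded differences [16].) Suppose that a function of $M$ independent variables changes by at most $b$ when one variable changes. Then it is sub-Gaussian about its mean, with variance proxy $Mb^2/4$.

**(T5)** (Matrix Chernoff bound [17].) Let $\mathbf A_n$ be independent positive semidefinite $M\times M$ matrices with $\|\mathbf A_n\|\le T$ and $\sum_n\mathbb E\mathbf A_n\succeq a\mathbf I$. Then $\sum_n\mathbf A_n\succeq(a/2)\mathbf I$ with probability at least $1-Me^{-a/(8T)}$.

We also use the standard symmetrization and contraction inequalities [16].

### B. Proof of Proposition 1

Let $U_l=\mathrm{span}\{\mathbf w_n^{\otimes l}:n\le N\}$, which has dimension at most $N$. Let $\Pi$ be the orthogonal projector onto $U_p$ and define

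$$
q_{\boldsymbol x}(\mathbf w)=\langle\Pi\boldsymbol x^{\otimes p},\mathbf w^{\otimes p}\rangle,\qquad
\Gamma=\{\boldsymbol x\in\mathbb S:\|\Pi\boldsymbol x^{\otimes p}\|\le r^p\}.
$$

For $\boldsymbol x\in\Gamma$, this polynomial has both required properties. It remains to bound $\mu(\Gamma)$.

Let $\mathbf T\in U_p$ have unit norm, and let $\mathrm{tr}^l\mathbf T$ be its contraction over $l$ pairs of indices. The tensor $\mathbf T$ is symmetric and belongs to $U_l\otimes U_l\otimes(\mathbb R^d)^{\otimes(p-2l)}$. For an orthonormal basis $(\mathbf e_i)$ of $U_l$, we thus have $\mathrm{tr}^l\mathbf T=\sum_i\mathbf T(\mathbf e_i,\mathbf e_i,\cdot)$. This sum has at most $N$ terms, so the Cauchy–Schwarz inequality gives $\|\mathrm{tr}^l\mathbf T\|^2\le N$.

The tensor $\mathbb E\boldsymbol x^{\otimes2p}$ is the sum of the $(2p-1)!!$ pairing tensors, divided by $d(d+2)\cdots(d+2p-2)$. Applied to $\mathbf T\otimes\mathbf T$, each pairing yields $\|\mathrm{tr}^l\mathbf T\|^2$ for some $l$. Since $(2p-1)!!\le p^p$,

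$$
\mathbb E\langle\mathbf T,\boldsymbol x^{\otimes p}\rangle^2\le N(p/d)^p.
$$

Summing over an orthonormal basis of $U_p$ gives $\mathbb E\|\Pi\boldsymbol x^{\otimes p}\|^2\le N^2(p/d)^p=N^2e^{-p}r^{2p}$. Markov's inequality completes the proof. ∎

### C. Proof of Proposition 2

Put $A=\sup_{\mathbb B}|f|$. First let $Y\in\mathcal H_l$, where $\|Y\|_2\le1$, $l\le s$, and $s-l$ is even. Set $b_u=\sum_n\hat\sigma_n(u)Y(\mathbf w_n)$. By (2), $b_l=\int fY\,d\mu$, so that $|b_l|\le A$. We now bound $b_u-b_{u+2}$ for $u=l,l+2,\dots,s-2$.

Let $\lambda$ be the uniform probability measure on $\mathbb B$. It is the projection on $\mathbb R^d$ of the uniform measure on the unit sphere of $\mathbb R^{d+2}$. Its one-dimensional marginal is $\nu'=\frac d{d-1}(1-t^2)\nu$, whose normalized orthogonal polynomials are $R_u=Q_u/Q_u(1)$. We have

$$
P_u-P_{u+2}=\frac{2u+d}{d-1}(1-t^2)R_u .
$$

Indeed, the left side vanishes at $\pm1$, and its quotient by $1-t^2$ is $\nu'$-orthogonal to all polynomials of degree less than $u$. The constant follows by differentiating at $t=1$. Consequently,

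$$
\hat\sigma_n(u)-\hat\sigma_n(u+2)=\frac{2u+d}{d}\gamma_n,\qquad\gamma_n=\int\sigma_nR_u\,d\nu'.
$$

For $\boldsymbol\xi\in\mathbb S$, the Funk–Hecke formula in dimension $d+2$ gives

$$
\int\sigma_n(\mathbf w_n^T\boldsymbol z)Q_u(\boldsymbol\xi^T\boldsymbol z)\,d\lambda(\boldsymbol z)=\gamma_nQ_u(\mathbf w_n^T\boldsymbol\xi).
$$

We multiply by $Y(\boldsymbol\xi)$, integrate over $\boldsymbol\xi$, and sum over $n$. Since $Y\in\mathcal P_u$, the reproducing property yields

$$
\Big|\sum_n\gamma_nY(\mathbf w_n)\Big|
=\Big|\iint f(\boldsymbol z)Q_u(\boldsymbol\xi^T\boldsymbol z)Y(\boldsymbol\xi)\,d\lambda(\boldsymbol z)\,d\mu(\boldsymbol\xi)\Big|\le A(u+1)^{d-1}.
$$

Thus $|b_u-b_{u+2}|\le A(u+1)^d$, and hence $|b_s|\le A(s+1)^{d+1}$. A general $Y\in\mathcal P_s$ with $\|Y\|_2\le1$ has at most $s+1$ harmonic components, each of norm at most one. ∎

### D. Proof of Theorem 1

Write $P_s(t)=\sum_lc_lt^l$, where only indices $l\le s$ with $s-l$ even occur. For such an index, put $j=\lfloor l/p\rfloor$ and

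$$
Y_l(\mathbf w)=q_{\boldsymbol x}(\mathbf w)^j\,(\mathbf w^T\boldsymbol x)^{l-jp}\,\|\mathbf w\|^{s-l}.
$$

Then $Y_l\in\mathcal P_s$ and $Y_l(\mathbf w_n)=(\mathbf w_n^T\boldsymbol x)^l$. Moreover, $\sup_{\mathbb S}|Y_l|\le r^{l-p}\le e^dr^l$, because $r^{-p}=(d/(ep))^{p/2}\le e^d$. It follows that

$$
\Big|\sum_na_n(\mathbf w_n^T\boldsymbol x)^l\Big|\le e^dr^l|\mathbf a|_s .
$$

By (T1), the terms with $l\ge K$ contribute at most

$$
e^d|\mathbf a|_s\sum_{l\ge K}(esr/l)^l\le e^d|\mathbf a|_s\sum_{l\ge K}e^{-l}\le2e^{d-K}|\mathbf a|_s.\qquad∎
$$

### E. Proof of Theorem 2

Fix $c_0\in(0,1/8]$ with $C_0\sqrt{c_0}\le1/100$, and put $K=\lfloor c_0M/N\rfloor$. If the constant $C$ of the theorem is large enough, then $K\ge200\,d\log M$ and $M$ exceeds any prescribed absolute constant. We treat two settings together.

- **(A)** $r=1$, $\eta=0$, and $\Gamma=\mathbb S$.
- **(B)** $p=\lceil\log(200N^2)\rceil$, $r=\sqrt{ep/d}$, $\eta=e^{-K}$, and $\Gamma$ is the set that Proposition 1 assigns to the weights. This setting is used only if $r\le1$.

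In both settings $\mu(\Gamma)\ge1-1/200$. Put $D=K/(e^2r)$ and $L=D/200$, so that $1\le L\le M^2$.

**Claim.** *In either setting, with probability at least $1-e^{-M/200}$, no $f\in\mathcal F_N$ that fits the data satisfies all of*

$$
\mathrm{Lip}_{\mathbb S}(f)\le M^2,\qquad\|\nabla_{\mathbb S}f\|_2\le L,\qquad\text{and, in setting (B),}\quad\sup_{\mathbb B}|f|\le e^{K/4}. \tag{6}
$$

We prove the claim in four steps and then deduce the theorem.

**Step 1: Reduction to ellipsoids.** Let $\bar s=M^8$. From now on, all sums over $s$ are restricted to $0\le s\le\bar s$. Put $\omega_0=M^{-3}$ and $\omega_s=s$ for $s\ge1$. For a parameter $\theta=(\mathbf w_1,\dots,\mathbf w_N,\tau)\in\mathbb S^N\times(0,\infty)$, define

$$
\mathbf v_s(\boldsymbol x)=\big(\sqrt{h_s}P_s(\mathbf w_n^T\boldsymbol x)\big)_n,\qquad
\mathbf G_s=\big((P_s+\eta Q_s)(\mathbf w_n^T\mathbf w_{n'})\big)_{n,n'}+\tau\mathbf I,
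$$

and $\boldsymbol\phi_s=\mathbf G_s^{-1/2}\mathbf v_s$. By (2), different levels $s$ are orthogonal in $L_2(\mu)$, and $\int\mathbf v_s\mathbf v_s^Td\mu=(P_s(\mathbf w_n^T\mathbf w_{n'}))_{n,n'}\preceq\mathbf G_s$. Therefore

$$
\Big\|\sum_s\mathbf b_s^T\boldsymbol\phi_s\Big\|_2^2\le\sum_s\|\mathbf b_s\|^2. \tag{7}
$$

We introduce an ellipsoid and its kernel,

$$
\mathcal E_\theta=\Big\{\sum_s\mathbf b_s^T\boldsymbol\phi_s:\ \sum_s\omega_s^2\|\mathbf b_s\|^2\le4L^2\Big\},\qquad
\kappa_\theta(\boldsymbol x,\boldsymbol x')=\sum_s\omega_s^{-2}\,\mathbf v_s(\boldsymbol x)^T\mathbf G_s^{-1}\mathbf v_s(\boldsymbol x').
$$

Suppose that $f$ fits the data and satisfies (6). Then $|f(\boldsymbol x_m)|\le2$ for some $m$, so that $\sup_{\mathbb S}|f|\le2+2M^2\le M^3$. Let

$$
g(\boldsymbol x)=\int f(\boldsymbol z)J(\boldsymbol x^T\boldsymbol z)\,d\mu(\boldsymbol z),
$$

where $J(t)$ is proportional to $(1+t)^{\bar s}$ and $\int J\,d\nu=1$. Under $J\nu$, the variable $(1-t)/2$ has the law $\mathrm{Beta}(\frac{d-1}2,\bar s+\frac{d-1}2)$. The mean of $\|\boldsymbol x-\boldsymbol z\|^2=2(1-t)$ is thus at most $2d/\bar s$, and

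$$
\sup_{\mathbb S}|f-g|\le M^2\sqrt{2d/\bar s}\le1/M.
$$

By (2), $g=\sum_s\mathbf a_s^T\mathbf v_s$ with $\mathbf a_s=\hat J(s)\sqrt{h_s}\,(\hat\sigma_n(s))_n$ and $|\hat J(s)|\le1$. We bound the three parts of $\sum_s\omega_s^2\mathbf a_s^T\mathbf G_s\mathbf a_s$.

- The part due to $P_s$ equals $\sum_s\omega_s^2\|g_s\|_2^2$, which is at most $1+L^2$ by (3).
- The part due to $Q_s$ vanishes in setting (A). In setting (B), Proposition 2 bounds it by $e^{-K}(\bar s+1)^{3d+6}e^{K/2}\le M^{45d}e^{-K/2}\le1$.
- The part due to $\tau$ is at most $1$ if $\tau$ is small enough.

Hence $g\in\mathcal E_\theta$ for some $\theta$.

Call $\boldsymbol x$ *regular* for $\theta$ if $\kappa_\theta(\boldsymbol x,\boldsymbol x)\le M^8$. By (7), $\int\kappa_\theta(\boldsymbol x,\boldsymbol x)\,d\mu\le N(M^6+2)\le M^7$, so the irregular points have measure at most $1/M$. For the labeled dataset $X$, define

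$$
Z_X(\theta)=\sup_{g\in\mathcal E_\theta}\frac1M\Big(\sum_{m:\ \boldsymbol x_m\text{ regular}}y_m[g(\boldsymbol x_m)]+\#\{m:\boldsymbol x_m\text{ irregular}\}\Big).
$$

For $y=\pm1$, one has $(y-t)^2\ge1-2y[t]$. A fitting $f$ that satisfies (6) therefore forces

$$
\sup_\theta Z_X(\theta)\ge\tfrac14-\tfrac1M>\tfrac15. \tag{8}
$$

This supremum is semialgebraic in the data, hence measurable.

**Step 2: Effective dimension on $\Gamma$.** Fix $\theta$. For $i\ge0$, let $V_i$ be the span of the functions $(\mathbf w_n^T\boldsymbol x)^l$ with $n\le N$ and $0\le l<2^iK$. Its dimension is at most $2^iNK$.

For $s<2^iD$, obtain $\tilde{\boldsymbol\phi}_s$ from $\boldsymbol\phi_s$ by replacing $P_s$ with $P_{s,2^iK}$ in $\mathbf v_s$, leaving $\mathbf G_s$ unchanged. The entries of $\tilde{\boldsymbol\phi}_s$ lie in $V_i$. In setting (A), $\tilde{\boldsymbol\phi}_s=\boldsymbol\phi_s$. In setting (B), every unit vector $\mathbf b$ satisfies $|\mathbf G_s^{-1/2}\mathbf b|_s\le\eta^{-1/2}=e^{K/2}$. Theorem 1 then gives, for $\boldsymbol x\in\Gamma$,

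$$
\sum_{s<2^iD}\|\boldsymbol\phi_s(\boldsymbol x)-\tilde{\boldsymbol\phi}_s(\boldsymbol x)\|^2\le4(\bar s+1)^de^{2d-K}\le M^{-14}. \tag{9}
$$

Consider the operator $(\mathbf b_s)_{s<2^iD}\mapsto1_\Gamma\sum_s\mathbf b_s^T\boldsymbol\phi_s$ into $L_2(\mu)$. By (7), its norm is at most one. Its orthogonal projection on $1_\Gamma V_i$ thus has squared Hilbert–Schmidt norm at most $\dim V_i$. By (9), the remainder has squared Hilbert–Schmidt norm at most $M^{-14}$. Hence

$$
\int_\Gamma\sum_{s<2^iD}\|\boldsymbol\phi_s\|^2d\mu\le2^{i+1}NK.
$$

Summing over the blocks $2^{i-1}D\le s<2^iD$, $i\ge1$, we obtain

$$
\int_\Gamma\sum_{s\ge D}\frac{\|\boldsymbol\phi_s\|^2}{s^2}\,d\mu\le\frac{8NK}{D^2}\le\frac M{D^2}. \tag{10}
$$

**Step 3: Fixed weights.** Split $g\in\mathcal E_\theta$ as $g_{\rm lo}+g_{\rm hi}$, according to whether $s<D$ or $s\ge D$. The coefficient vector of $g$ has norm at most $2LM^3\le2M^5$. By (9) with $i=0$, there is a $\tilde g\in V_0$ with $|g_{\rm lo}-\tilde g|\le1/M$ on $\Gamma$.

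By (7), $\|g_{\rm hi}\|_2\le2L/D$. For independent uniform signs $\varepsilon_m$, the Cauchy–Schwarz inequality and (10) give

$$
\mathbb E\sup_g\frac1M\sum_m\varepsilon_m(1_\Gamma g_{\rm hi})(\boldsymbol x_m)\le\frac{2L}{\sqrt M}\Big(\frac M{D^2}\Big)^{1/2}=\frac{2L}D.
$$

Symmetrization and contraction then yield

$$
\mathbb E\sup_g\frac1M\sum_m|1_\Gamma g_{\rm hi}|(\boldsymbol x_m)\le\frac{6L}D=\frac3{100}.
$$

A regular point of $\Gamma$ contributes at most $y_m[\tilde g(\boldsymbol x_m)]+|g_{\rm hi}(\boldsymbol x_m)|+1/M$ to the sum that defines $Z_X(\theta)$. Any other point contributes at most $y_m[\tilde g(\boldsymbol x_m)]+2$. Applying (T3) to $V_0$, we conclude that

$$
\mathbb EZ_X(\theta)\le\frac1{100}+\frac3{100}+\frac1M+2\Big(\frac1{200}+\frac1M\Big)=\frac1{20}+\frac3M. \tag{11}
$$

**Step 4: Data-dependent weights.** Let $X'$ be an independent copy of $X$. By Jensen's inequality,

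$$
\mathbb E\sup_\theta Z_X(\theta)\le\sup_\theta\mathbb EZ_X(\theta)+\mathbb E\sup_\theta\big(Z_X(\theta)-Z_{X'}(\theta)\big). \tag{12}
$$

Fix the $2M$ inputs of $X$ and $X'$. Call two parameters equivalent if they give the same signs to all the numbers $\kappa_\theta(\boldsymbol x,\boldsymbol x')-t$. Here $\boldsymbol x,\boldsymbol x'$ range over these inputs, and $t$ ranges over $M^{-7}\mathbb Z\cap[-M^8,M^8]$.

After multiplication by $\prod_s\det\mathbf G_s>0$, these numbers become at most $M^{18}$ polynomials of degree at most $M^{18}$ in the $Nd+1$ coordinates of $\theta$. By (T2), there are at most $M^{40(Nd+1)}$ equivalence classes.

Take any $M$ of the inputs and two equivalent parameters. They have the same regular points. On these points, their kernel matrices $\boldsymbol\kappa,\boldsymbol\kappa'$ have entries in $[-M^8,M^8]$ that differ by at most $M^{-7}$. Therefore

$$
\|\boldsymbol\kappa^{1/2}-\boldsymbol\kappa'^{1/2}\|\le\|\boldsymbol\kappa-\boldsymbol\kappa'\|^{1/2}\le M^{-3}.
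$$

The vectors of values of $\mathcal E_\theta$ at these points form the image of the unit ball under $2L\boldsymbol\kappa^{1/2}$. The two values of $Z$ thus differ by at most $2LM^{-3}\le2/M$.

Now exchange the $m$th samples of $X$ and $X'$ with probability $1/2$, independently for each $m$. This preserves both the joint law and the equivalence classes. For fixed $\theta$, the difference $Z_X(\theta)-Z_{X'}(\theta)$ has mean zero over the exchanges, and one exchange alters it by at most $4/M$. We apply (T4) to one representative of each class and take the maximum. The last term of (12) is then

$$
O\big(\sqrt{Nd\log M/M}\big)+4/M .
$$

With (11), and for $C$ large enough, this gives $\mathbb E\sup_\theta Z_X(\theta)\le1/10$. The supremum changes by at most $2/M$ when one sample changes. By (T4), the event (8) has probability at most $e^{-M/200}$. The claim follows.

**Deduction of the theorem.** We work on the event on which the claim holds in each applicable setting. Let $f$ fit the data. Each asserted bound on a Lipschitz constant is trivial when that constant exceeds $M^2$, so we assume that it does not.

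Setting (A) gives $\|\nabla_{\mathbb S}f\|_2>K/(200e^2)$, which proves Item 1 by (3). Note that $p\le10\log(2N)$. If $ep>d$, then $d/\log(2N)$ is bounded, and all the other assertions follow as well.

If $ep\le d$, setting (B) gives

$$
\mathrm{Lip}_{\mathbb S}(f)\ge\|\nabla_{\mathbb S}f\|_2>\frac{K}{200e^2r}\ge c\,\frac MN\sqrt{\frac d{\log(2N)}},
$$

provided that $\sup_{\mathbb B}|f|\le e^{K/4}$. This proviso holds in each of the cases we need.

- If $\mathrm{Lip}_{\mathbb B}(f)\le M^2$, then $\sup_{\mathbb B}|f|\le2+2M^2\le e^{K/4}$. This proves (4) and Item 3.
- If $N<d$, then $f$ is constant along some direction, so that $\sup_{\mathbb B}|f|=\sup_{\mathbb S}|f|\le M^3\le e^{K/4}$.
- If $\sup_{\mathbb B}|f|\le e^{cM/N}$, it suffices that $c\le c_0/8$.

The last two cases prove Item 2. ∎

### F. Proof of Theorem 3

We may assume that $M$ is large, since the probability bounds are otherwise void. In particular, $d\ge4$.

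**Many neurons.** Let $N\ge C_1\log^2M$ and $B=C_1(M/N)\log M$, where $C_1$ is a large constant. We use B-spline activations [4] on randomly shifted grids, in the spirit of the random binning features of [18].

Let $\beta(t)=\max(1-|t|,0)$. Draw independent standard Gaussian vectors $\mathbf w_n$ and uniform shifts $u_n\in[0,1]$. We look for an interpolant of the form

$$
f(\boldsymbol x)=\sum_{n=1}^N\sum_{j\in\mathbb Z}a_{n,j}\,\beta(B\mathbf w_n^T\boldsymbol x-u_n-j),
$$

where we keep only the basis functions that are nonzero at some input. Let $\boldsymbol\Phi$ be the matrix of their values, with one row per input. Then $\boldsymbol\Phi\boldsymbol\Phi^T=\sum_n\mathbf A_n$, where $\mathbf A_n\succeq0$ is the contribution of neuron $n$. Given the inputs, the $\mathbf A_n$ are independent and identically distributed.

*Conditional mean.* A cap of Euclidean radius $\rho\le1$ has measure at most $\rho^{d-1}$. Since $d\ge\log M$, all inputs are at mutual distance at least $e^{-6}$, except with probability $1/M$. Averaging first over $u_n$ and then over $\mathbf w_n$ gives

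$$
\mathbb E(\mathbf A_n)_{m,m'}=\frac1{2\pi}\int_{\mathbb R}\Big(\frac{\sin(\omega/2)}{\omega/2}\Big)^4\exp\Big(-\tfrac12\omega^2B^2\|\boldsymbol x_m-\boldsymbol x_{m'}\|^2\Big)d\omega .
$$

The Gaussian kernel matrix in the integrand is positive semidefinite. For $|\omega|\ge1$, its off-diagonal entries are at most $1/(2M)$, so it dominates $\mathbf I/2$. Hence $\mathbb E\mathbf A_n\succeq c_1\mathbf I$ for an absolute constant $c_1>0$.

*Smallest eigenvalue.* The entries of $\mathbf A_n$ lie in $[0,1]$ and vanish unless $|\mathbf w_n^T(\boldsymbol x_m-\boldsymbol x_{m'})|\le2/B$. Except with probability $M^{-3}$, one has $\|\mathbf w_n\|\ge e^{-4}\sqrt d$. For such a weight, the density of $\mathbf w_n^T\boldsymbol x$ under $\mu$ is at most $e^4$. A binomial tail bound for each row sum then shows that

$$
\|\mathbf A_n\|\le T:=C_2(M/B+\log M),
$$

except with joint probability $2M^{-3}$. The constant $C_2$ does not depend on $C_1$.

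By Markov's inequality, outside a set of inputs of probability $2/M$, the conditional probability that $\|\mathbf A_n\|>T$ is at most $M^{-2}$. Since $\|\mathbf A_n\|\le M$, the truncated matrices $\mathbf A_n1_{\{\|\mathbf A_n\|\le T\}}$ then have conditional mean at least $(c_1/2)\mathbf I$. Moreover, $N/T\ge C_1\log M/(2C_2)$. For $C_1$ large, (T5) gives

$$
\boldsymbol\Phi\boldsymbol\Phi^T\succeq(c_1N/4)\,\mathbf I
$$

with probability $1-O(1/M)$. With the same probability, the Gaussian matrix $\mathbf W$ with rows $\mathbf w_n^T$ satisfies $\|\mathbf W\|\le4\sqrt{\max(N,d)}$. Neither event involves the labels.

*Lipschitz constant.* Choose $\mathbf a=\boldsymbol\Phi^T(\boldsymbol\Phi\boldsymbol\Phi^T)^{-1}\mathbf y$, so that $f$ interpolates. The map $\mathbf y\mapsto\mathbf a$ has norm at most $2/\sqrt{c_1N}$.

Put $v=\min(N,d)$. The knots define at most $4MN$ hyperplanes, whose normals span a space of dimension $v$. They cut $\mathbb R^d$ into at most $(4M^2+1)^v$ open cells, which do not depend on the labels. On each cell,

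$$
\nabla f=B\sum_n(a_{n,j_n+1}-a_{n,j_n})\,\mathbf w_n
$$

for fixed indices $j_n$, where discarded coefficients are zero. For a unit vector $\mathbf e$, the quantity $\mathbf e^T\nabla f$ is thus a linear form in $\mathbf y$ whose coefficient vector has norm $O(B\|\mathbf W\|/\sqrt N)$.

We apply Hoeffding's inequality to every cell and to every $\mathbf e$ in a $1/2$-net, of size at most $5^v$, of the unit sphere of the row space of $\mathbf W$. With probability at least $1-1/M$,

$$
\mathrm{Lip}_{\mathbb R^d}(f)\le CB\sqrt{\frac{\max(N,d)}N}\sqrt{v\log M}=CB\sqrt{d\log M}.
$$

This is the announced bound with exponent $3/2$.

**Few neurons.** For $2\le N<C_1\log^2M$, it suffices to interpolate with two neurons and Lipschitz constant $O(\sqrt d\,M\log^{3/2}M)$. We adapt the acyclic-graph technique of perfect hashing [19].

Let $(t_m,t_m')$ be the first two coordinates of $\sqrt d\,\boldsymbol x_m$. Their joint density is

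$$
\frac{d-2}{2\pi d}\Big(1-\frac{t^2+t'^2}d\Big)^{(d-4)/2}\qquad(t^2+t'^2<d),
$$

which is at most $e^2$ times the standard Gaussian density.

Put $\delta=1/(M\sqrt{\log M})$. Join $m$ and $m'$ by a red edge if $t_m$ and $t_{m'}$ are consecutive in increasing order and at distance at most $\delta$. Define blue edges in the same way from the $t'_m$. Each color forms a forest, so every cycle, including a double edge, uses both colors.

For independent standard Gaussian coordinates, the distance constraints of $l$ prescribed edges that form a forest in each color hold with probability at most $\delta^l$. The expected number of cycles is therefore at most

$$
\sum_{l\ge2}(2e^2M\delta)^l=O(1/\log M).
$$

Likewise, the expected number of paths with $l=\lceil\log M\rceil$ edges is at most $e^2M(2e^2M\delta)^l=O(1/M)$. Assume that there is neither a cycle nor such a path.

We choose numbers with $\alpha_m+\alpha'_m=y_m$ such that $\alpha$ is constant along red edges and $\alpha'$ is constant along blue edges. At the root of each tree, take $(\alpha_m,\alpha_m')=(y_m,0)$. Along each edge, one of the two values is inherited and the label determines the other. The larger absolute value grows by at most one per edge, so all values are $O(\log M)$.

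Let $\sigma_1$ and $\sigma_2$ be the linear splines through the points $(t_m,\alpha_m)$ and $(t'_m,\alpha'_m)$, extended by constants. Their slopes vanish on gaps of length at most $\delta$ and are $O(\log M/\delta)$ elsewhere. The network $f(\boldsymbol x)=\sigma_1(\sqrt d\,x_1)+\sigma_2(\sqrt d\,x_2)$ interpolates the data and has Lipschitz constant $O(\sqrt d\,M\log^{3/2}M)$. ∎

## References

[1] E. B. Baum, "On the capabilities of multilayer perceptrons," *J. Complexity*, vol. 4, 1988.

[2] M. Unser, "A representer theorem for deep neural networks," *J. Mach. Learn. Res.*, vol. 20, 2019.

[3] S. Aziznejad, H. Gupta, J. Campos, and M. Unser, "Deep neural networks with trainable activations and controlled Lipschitz constant," arXiv:2001.06263, 2020.

[4] P. Bohra, J. Campos, H. Gupta, S. Aziznejad, and M. Unser, "Learning activation functions in deep (spline) neural networks," *IEEE Open J. Signal Process.*, vol. 1, 2020.

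[5] S. Neumayer, A. Goujon, P. Bohra, and M. Unser, "Approximation of Lipschitz functions using deep spline neural networks," arXiv:2204.06233, 2022.

[6] D. Murari, T. Furuya, and C.-B. Schönlieb, "Universal approximation by 1-Lipschitz networks: The vector-valued case," arXiv:2612.03560, 2026.

[7] S. Bubeck, Y. Li, and D. Nagaraj, "A law of robustness for two-layers neural networks," in *Proc. COLT*, 2021; arXiv:2009.14444.

[8] S. Bubeck and M. Sellke, "A universal law of robustness via isoperimetry," *J. ACM*, vol. 70, 2023.

[9] Y. Shmalo, "A law of robustness for two-layer neural networks with arbitrary weights," arXiv:2607.07778, 2026.

[10] F. Dai and Y. Xu, *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

[11] P. P. Petrushev, "Approximation by ridge functions and neural networks," *SIAM J. Math. Anal.*, vol. 30, 1998.

[12] I. P. Natanson, *Constructive Function Theory*, vol. I. Ungar, 1964.

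[13] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, vol. 18, 1995.

[14] V. E. Maiorov, "On best approximation by ridge functions," *J. Approx. Theory*, vol. 99, 1999.

[15] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[17] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[18] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *Proc. NIPS*, 2007.

[19] Z. J. Czech, G. Havas, and B. S. Majewski, "An optimal algorithm for generating minimal perfect hash functions," *Inform. Process. Lett.*, vol. 43, 1992.
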